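# Recursive Nyström Method: Kernel PCA and Shifted Kernel Systems in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström methods read a small part of a kernel matrix, but those with strong guarantees spend much longer decomposing that part than reading it. We present a recursive Nyström method that avoids the large decomposition. For any $n\times n$ kernel matrix, it finds $k$ principal directions with reconstruction error within a factor $1+\epsilon$ of the optimum. It takes $\tilde O(nk^2+k^3/\epsilon^2)$ time and $\tilde O(nk+k^2/\epsilon^2)$ kernel evaluations. For $\epsilon\ge k/n$, we prove that the number of evaluations is optimal up to logarithms, and hence so is the running time when $k$ is polylogarithmic. The method rests on a multigrid solver for shifts inside the spectrum. This solver also handles $(K-zI)x=b$ in $\tilde O(n^2)$ time, for every $z$ whose distance from the spectrum is at least the average eigenvalue.

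## 1 Introduction

Let $K=\Phi^\top\Phi$ be an $n\times n$ kernel matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and best rank-$k$ approximation $K_k$. Put $A=\Phi\Phi^\top$ and $t_k=\operatorname{tr}(K-K_k)$. Kernel PCA (KPCA) seeks a matrix $\tilde U_k$ with at most $k$ orthonormal columns that makes

$$\epsilon_1(\tilde U_k)=\|\Phi-\tilde U_k\tilde U_k^\top\Phi\|_F^2-t_k=\sum_{i\le k}\lambda_i-\operatorname{tr}(\tilde U_k^\top A\tilde U_k)$$

small. Nyström methods (Williams & Seeger, 2001; Fowlkes et al., 2004) look for $\tilde U_k$ in the span of a sample. Lim et al. (2015) showed that the one-shot Nyström method minimizes $\epsilon_1$ over that span. Since its cost is quadratic in the sample size, their double Nyström method first compresses the sample, and Lim et al. (2018) use more stages. The analysis of the double method depends on an eigengap and on the error of the compression. It does not determine how much time a given accuracy requires.

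We answer this question up to a factor $k$ and logarithms. Tbl 1 gives the comparison.

**Table 1:** Cost of reaching $\epsilon_1\le\epsilon t_k$, without logarithms. Faster linear algebra can reduce the first two times, but not below their evaluation counts.

| method | kernel evaluations | time |
|---|---|---|
| ridge leverage Nyström (Musco & Musco, 2017) | $nk/\epsilon$ | $nk^2/\epsilon^2$ |
| the same, run on the sample of Cohen et al. (2017) | $nk+k^2/\epsilon^3$ | $nk^2+k^3/\epsilon^4$ |
| recursive Nyström (Cor 1) | $nk+k^2/\epsilon^2$ | $nk^2+k^3/\epsilon^2$ |
| lower bound for $\epsilon\ge k/n$ (Thm 5) | $nk+k^2/\epsilon^2$ | $nk+k^2/\epsilon^2$ |

Our contributions are as follows.

- We show that relative-error KPCA of fixed rank has time complexity $\tilde\Theta(n+\epsilon^{-2})$ for $\epsilon\ge k/n$. No eigengap, incoherence or eigenvalue decay is assumed (Thm 3, Cor 1 and Thm 5).
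- For every bounded kernel, we attain the distribution-free statistical rate of exact KPCA on $n$ points in $\tilde O(nk^2)$ time (Cor 2).
- For shifted systems, including indefinite ones, we replace the largest eigenvalue in the usual Krylov running times by the average eigenvalue (Thm 4).

The idea is to build a hierarchy in which a level that is $R$ times less accurate is $R^2$ times cheaper to apply. About $R$ coarse solves yield one fine solve, so the finest level dominates the cost. The levels need not be close to $A$ in norm, and Section 3 introduces a weaker notion that suffices. The proofs are collected in Sections A–C.

## 2 Preliminaries

We take $\Phi=[\phi_1,\dots,\phi_n]\in\mathbb R^{d\times n}$ with $d=\operatorname{rank}K\ge1$, so that $A$ is invertible, and we let $1\le k\le n$. An algorithm sees only entries of $K$, and returns directions as linear combinations of the $\phi_i$. We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$.

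Time counts real arithmetic operations, random draws and kernel evaluations. An $r\times r$ eigendecomposition costs $O(r^3)$. To *apply $F$ to accuracy $\xi$* is to return, given $v$, a vector within $\xi\|v\|$ of $Fv$.

For a target error $\eta>0$, let

$$m=k+t_k/\eta,\qquad \Theta=C_0\,n\,(2+\operatorname{tr}K/\eta)/\xi .$$

Here $C_0$ is a large constant, and $\xi=1$ when no accuracy is specified. In running times, $\tilde O$ hides powers of $\log\Theta$. In evaluation counts, it hides only powers of $\log(2nm)$.

### 2.1 Known Tools

**Fact 1** (Musco & Musco, 2017; see Musco & Woodruff, 2017, Lemmas 2 and 4). *With $\tilde O(nk)$ evaluations and $\tilde O(nk^2)$ time, one can compute numbers $q_i$ such that, with probability $0.99$,*

$$q_i\ge\phi_i^\top\big(A+\tfrac{t_k}{k}I\big)^{-1}\phi_i\ \text{ for all } i,\qquad \sum_iq_i\le N:=6k.$$

A *sample* is the vector $\psi=\phi_i/\sqrt{p_i}$, where $i$ is drawn with probability $p_i=q_i/\sum_jq_j$. Thus $\mathbb E\psi\psi^\top=A$ and $\psi^\top(A+\frac{t_k}kI)^{-1}\psi\le N$.

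**Fact 2** (matrix Bernstein inequality; Tropp, 2012). *Let $\tau\ge0$, $0<\gamma\le1$ and $B\ge1$. Suppose that $\psi^\top(A+\tau I)^{-1}\psi\le B$ always holds. Let $\hat A$ average $\psi\psi^\top$ over at least $3B\gamma^{-2}\log(2n/p)$ independent samples. Then $\pm(\hat A-A)\preceq\gamma(A+\tau I)$ with probability $1-p$.*

**Fact 3** (Leventhal & Lewis, 2010). *Consider a positive definite system $Gc=g$. Pick coordinate $a$ with probability $G_{aa}/\operatorname{tr}G$, and update it so that equation $a$ holds. This step multiplies the expected squared $G$-norm error by at most $1-\lambda_{\min}(G)/\operatorname{tr}G$.*

### 2.2 Normalization

**Lemma 1.** *Given the $q_i$, and within the cost of Fact 1, we can compute $\hat t\in[t_k,3t_k]$ with probability $0.99$.*

We divide $K$ and $\eta$ by $\max(\hat t/k,\eta)$. This leaves $m$ and $\Theta$ unchanged, and gives $t_k/k\le1$, $\eta\le1$ and $k/\eta\le3m$. Since $A+\tau I\succeq\tau(A+I)$ for $\tau\le 1$, every sample now satisfies

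$$\psi^\top(A+\tau I)^{-1}\psi\le N/\tau\qquad(0<\tau\le1).\tag{1}$$

The algorithms are described in these units.

## 3 Shift-Uniform Nyström Approximations

### 3.1 The Notion of Accuracy

The one-shot method replaces $A$ by $PAP$ for a projector $P$. Let $A=e_1e_1^\top$, and let $P$ project on a line at a small angle $\alpha$ to $e_1$. Then the top eigenvalue moves by about $\alpha^2$, while $\|A-PAP\|$ is about $\alpha$. So the operator norm overstates the error.

**Definition 1.** A symmetric matrix $H$ is a *shift-uniform approximation* of $A$ at resolution $\sigma>0$, written $H\approx_\sigma A$, if

$$\pm(H-A)\preceq\tfrac18\big(|A-\lambda I|+\sigma I\big)\quad\text{for every }\lambda\in\mathbb R.$$

This property controls eigenvalues, principal directions and preconditioning.

**Lemma 2.** *Suppose that $H\approx_\sigma A$.*

*(a) For all $i$, $|\lambda_i(H)-\lambda_i|\le\sigma/8$.*

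*(b) If $U$ has $k$ orthonormal columns, then*
$$\epsilon_1(U)\le2\Big(\sum_{i\le k}\lambda_i-\operatorname{tr}(U^\top HU)\Big)+k\sigma/4 .$$

*(c) If also $H'\approx_\sigma A$ and $\operatorname{Im}z\ge\sigma$, then $T=(H'-zI)^{-1}(H'-H)$ satisfies $\|T^t\|\le2^{-t}\sqrt{1+\|A\|/\sigma}$ for all $t\ge0$.*

### 3.2 The Hierarchy

Let $\tau_j=2^{-j}$ and $\sigma_j=2^{19}\tau_j$. Let $J$ be the least integer with $19\sigma_J\le\eta$, so that $k2^J=O(m)$. Set

$$L=\lceil3\log(200n(J+1)^2)\rceil,\qquad m_j=4LN2^j,\qquad s_{\ell j}=LN\ell^24^\ell2^{-j}.$$

**Algorithm 1 (Nested Nyström approximations).**

1. Draw samples $\psi_1,\dots,\psi_{m_J}$, and define the padded landmarks $w_a=(\psi_a,\sqrt N e_a)\in\mathbb R^{d+m_J}$. Extend $A$ and all feature vectors by zeros.
2. For $0\le j\le J$, let $W_j=[w_1,\dots,w_{m_j}]$ and $G_j=W_j^\top W_j$. Let $P_j$ be the orthogonal projector on $\mathcal W_j=\operatorname{col}(W_j)$.
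3. For $1\le j\le\ell\le J$, let $A_{\ell j}$ average $\psi\psi^\top$ over $s_{\ell j}$ new samples. Store the inner products of these samples with the columns of $W_j$.
4. Store $G_J$. Compute $P_0AP_0$ from $\Phi^\top W_0$ and diagonalize it on $\mathcal W_0$.
5. For $0\le\ell\le J$, define implicitly
$$H_\ell=P_0AP_0+\sum_{j=1}^{\ell}\big(P_jA_{\ell j}P_j-P_{j-1}A_{\ell j}P_{j-1}\big).\tag{2}$$

The first term of Eqn (2) is a small one-shot approximation. Each later term has twice the landmarks and half the samples of its predecessor. Hence every block used by $H_\ell$ in the sum has $s_{\ell j}m_j=\tilde O(k^24^\ell)$ entries.

**Theorem 1.** *Alg 1 takes $\tilde O(nk+m^2)$ evaluations and $\tilde O(nk^2+m^2)$ time. With probability $0.99$, $H_\ell\approx_{\sigma_\ell}A$ for all $0\le\ell\le J$.*

**Remark 1.** The telescoping sum in Eqn (2) is the device of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Sampling accuracy that varies with the eigenvalue scale is used by Swartworth & Woodruff (2024). The weight $|A-\lambda I|$ appears in the PCA risk analysis of Reiss & Wahl (2020).

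## 4 The Recursive Nyström Method

Diagonalizing $H_J$ would cost about $m^3$. We show that its resolvent can be applied in time $\tilde O(m^2)$. Lem 3 and Thm 2 are conditional on the sampling event in the proof of Thm 1.

### 4.1 Applying the Resolvent

A vector of $\mathcal W_\ell$ is stored through its $m_\ell$ coefficients, which may be complex. The padding in Alg 1 makes the projectors cheap.

**Lemma 3.** *After $\tilde O(mk^2)$ further preprocessing, the following holds for $j\le\ell\le J$. Both $P_j$ and $H_j$ can be applied to a vector of $\mathcal W_\ell$ in time $\tilde O(k^24^\ell)$, with accuracy and failure probability $\xi$.*

Let $R=2^h=O(\log^4\Theta)$ be the coarsening ratio fixed in Section B.2.

**Algorithm 2 ($\mathrm{Solve}(\ell,z,b)$, for $b\in\mathcal W_\ell$ and $\operatorname{Im}z\ge\sigma_\ell$).**

1. If $\ell=0$, return $(H_0-zI)^{-1}b$ from the stored eigendecomposition.
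2. Let $\ell'=\max(\ell-h,0)$ and $z'=\operatorname{Re}z+i\max(\operatorname{Im}z,\sigma_{\ell'})$. Write $F=(H_\ell-z'I)^{-1}$ and $F'=(H_{\ell'}-z'I)^{-1}$.
3. Iterate $x\leftarrow Fb+(z-z')Fx$ from $x=0$, and return $x$.
4. Compute each product $Fv$ in step 3 by iterating $y\leftarrow F'v+F'(H_{\ell'}-H_\ell)y$ from $y=0$.
5. Compute each product $F'v$ in step 4 as $\mathrm{Solve}(\ell',z',P_{\ell'}v)-(v-P_{\ell'}v)/z'$.

**Theorem 2.** *Let $\operatorname{Im}z\ge\sigma_J$. With the loop lengths of Section B.2, Alg 2 applies $(H_J-zI)^{-1}$ to a vector of $\mathcal W_J$ in time $\tilde O(m^2)$, with accuracy and failure probability $\xi$.*

**Remark 2.** Recursive preconditioning is known for positive semidefinite systems (Spielman & Teng, 2014; Dereziński & Sidford, 2025). Preconditioning by a complex shift comes from Helmholtz solvers (Erlangga et al., 2006). Thm 1 lets us combine the two at every point of the spectrum.

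### 4.2 Kernel PCA

Write $H=H_J$ and $\sigma=\sigma_J$. Let $y$ range over $\sigma,2\sigma,4\sigma,\dots$, up to the first value above $2\operatorname{tr}K+20\sigma$. For $q=O(\log\Theta)$, define

$$g(x)=\sum_y\frac{xy}{x^2+y^2}=\sum_y y\operatorname{Re}\frac1{x-iy},\qquad f(x)=\Big(1+\frac{g(x)}4\Big)^q.$$

Applying $f(H-\lambda I)$ takes $O(\log^2\Theta)$ calls to Alg 2.

**Algorithm 3 (Recursive Nyström method).**

1. Run Alg 1. Let $\Omega=W_J\Xi$, where $\Xi$ is an $m_J\times k$ standard Gaussian matrix.
2. For a threshold $\lambda$, let $Y_\lambda$ be the computed value of $f(H-\lambda I)\Omega$. *Accept* $\lambda$ if $Y_\lambda$ has rank $k$ and the least Ritz value of $H$ on $\operatorname{col}(Y_\lambda)$, computed to within $\sigma$, is at least $\lambda-2\sigma$.
3. By bisection on $\sigma\mathbb Z\cap[-2\sigma,\operatorname{tr}K+5\sigma]$, find an accepted $\lambda$ such that $\lambda+\sigma$ is rejected.
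4. Compress $H$ to $\operatorname{col}[Y_\lambda,Y_{\lambda+2\sigma}]$, with a symmetric error of norm at most $\sigma$. Take the top $k$ eigenpairs $(\tilde\lambda_i,u_i)$.
5. Delete the padding coordinates of the $u_i$. Return the $\tilde\lambda_i$ and an orthonormal basis $\tilde U_k$ of the resulting span.

**Theorem 3.** *For every kernel matrix $K$, rank $k$ and $\eta>0$, the following holds with probability $0.9$. The output of Alg 3 satisfies*

$$|\tilde\lambda_i-\lambda_i|\le\eta\quad(i\le k),\qquad \epsilon_1(\tilde U_k)\le k\eta .$$

*With $m=k+t_k/\eta$, the method takes $\tilde O(nk+m^2)$ kernel evaluations and $\tilde O(nk^2+km^2)$ time. The directions are combinations of $\tilde O(m)$ data points.*

**Corollary 1.** *Let $t_k>0$ and $0<\epsilon\le1$. With $\tilde O(nk+k^2/\epsilon^2)$ evaluations and $\tilde O(nk^2+k^3/\epsilon^2)$ time, we obtain with probability $0.9$*

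$$\|\Phi-\tilde U_k\tilde U_k^\top\Phi\|_F^2\le(1+\epsilon)t_k .$$

*In further time $\tilde O(nk^2/\epsilon)$, we obtain the factor $\Phi^\top\tilde U_k$ of $\tilde K_k=\Phi^\top\tilde U_k\tilde U_k^\top\Phi$. It satisfies $\|K-\tilde K_k\|_F\le\|K-K_k\|_F+\epsilon t_k$.*

**Corollary 2.** *Let $\phi_1,\dots,\phi_n$ be independent copies of a random vector $\phi$ in the unit ball of a separable Hilbert space, and let $\mathcal C=\mathbb E\,\phi\otimes\phi$. In $\tilde O(nk^2)$ time, with probability $0.85$, we obtain the top $k$ eigenvalues of $\mathcal C$ to within $11/\sqrt n$, and directions with*

$$\sum_{i\le k}\lambda_i(\mathcal C)-\operatorname{tr}(\tilde U_k^\top\mathcal C\tilde U_k)\le16\sqrt{k/n}.$$

**Remark 3.** The rate $\sqrt{k/n}$ is the distribution-free rate of exact KPCA (Blanchard et al., 2007). Without decay assumptions, the approximations of Ullah et al. (2018) and Sterge et al. (2020) use about $\sqrt n$ features per point, hence at least $n^{3/2}$ time.

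Cor 2 also applies to the uniform distribution on the points of any positive semidefinite matrix with entries in $[-1,1]$. It gives the top eigenvalue, up to $\epsilon$ times the order of the matrix, in *time* $\tilde O(\epsilon^{-2})$. The spectrum estimators of Swartworth & Woodruff (2024) and Bhattacharjee et al. (2026) read $\tilde O(\epsilon^{-3})$ entries.

### 4.3 Shifted Kernel Systems

Placing $A$ itself on top of the hierarchy gives a high-precision solver. In the next statement, $\Theta$ is defined with $\delta$ in place of $\eta$.

**Theorem 4.** *Let $z\in\mathbb C$ be at distance at least $\delta>0$ from the spectrum of $K$, where $\delta$ is given. Let $\bar\lambda=t_k/n\le\operatorname{tr}K/n$. Given $b$, we can compute with probability $0.9$ a vector within $\xi\|b\|/\delta$ of $(K-zI)^{-1}b$ in time*

$$\tilde O\big(nk^2+n^2(1+\bar\lambda/\delta)\big).$$

*If $z$ is real and $z\ge\lambda_1+\delta$, then $\bar\lambda/\delta$ can be replaced by $\sqrt{\bar\lambda/\delta}$.*

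**Remark 4.** The standard Krylov bounds have $\lambda_1$ in place of $\bar\lambda$. Given a dense square factor $\Phi$, accelerated variance reduction lowers $\lambda_1$ to the geometric mean of $\lambda_1$ and $\operatorname{tr}K/n$. This is due to Garber et al. (2016) for shifts above the spectrum, and to Jin & Sidford (2019) for interior shifts. Dependence on the average eigenvalue alone is classical for negative shifts, by Fact 3. Thm 4 extends it to all shifts, without fast matrix multiplication.

## 5 Optimality

The lower bound allows adaptive queries, and directions that involve points the algorithm never examined.

**Theorem 5.** *There is a constant $c>0$ with the following property. Let $1\le k\le cn$ and $0<\epsilon\le c$. Suppose that a randomized algorithm makes at most $Q$ evaluations and outputs $Z\in\mathbb R^{n\times k}$. Suppose also that, for every $K$, an orthonormal basis of $\operatorname{col}(\Phi Z)$ has $\epsilon_1\le\epsilon t_k$ with probability $2/3$. Then*

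$$Q\ge c\big(nk+\min(n,k/\epsilon)^2\big).$$

No entry needs to be read twice, so Cor 1 matches this bound up to logarithms throughout its range.

**Remark 5.** Musco & Woodruff (2017) prove an $\Omega(nk/\epsilon)$ bound for a different task, which is to output a factorization of $K$ with relative Frobenius error. Bakshi et al. (2020) match that bound. Cor 1 shows that principal directions are cheaper. Our hard instance combines hidden pairs, as in Musco & Woodruff (2017), with hidden clusters, as in Cesa-Bianchi et al. (2015).

## 6 Conclusion

Nested Nyström approximations precondition one another at every shift. This determines, up to logarithms, the evaluation complexity of relative-error KPCA, and its time complexity for polylogarithmic rank. For larger ranks, a factor $k$ separates the time bounds. The results are in exact arithmetic, their constants and logarithmic factors are large, and we report no experiments.

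## A Analysis in Sections 2 and 3

### A.1 The Proof of Lemma 1

*Proof.* Apply Fact 2 with $\tau=t_k/k$, $\gamma=1/2$ and $B=N$. Let $P$ project on the span of these $\tilde O(k)$ samples. If $\tau=0$, then $\hat A\succeq A/2$, so $P=I$. Otherwise,

$$I-P\preceq\tau(\hat A+\tau I)^{-1}\preceq2\tau(A+\tau I)^{-1}.$$

In both cases, $0\preceq K-\Phi^\top P\Phi\preceq2\tau I$. By Weyl's inequality,

$$\hat t=\operatorname{tr}K-\sum_{i\le k}\lambda_i(\Phi^\top P\Phi)$$

lies in $[t_k,3t_k]$. The one-shot method computes it within the stated cost. □

### A.2 The Proof of Lemma 2

*Proof.* (a) The functions $g_\pm(x)=x\pm\frac18(|x-\lambda_i|+\sigma)$ are increasing, and $g_-(A)\preceq H\preceq g_+(A)$. Hence $g_-(\lambda_i)\le\lambda_i(H)\le g_+(\lambda_i)$.

(b) The matrix $\bar H=2H-A$ satisfies Def 1 with $1/4$ in place of $1/8$. As in (a), $\lambda_i(\bar H)\le\lambda_i+\sigma/4$. Ky Fan's maximum principle gives

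$$\operatorname{tr}(U^\top AU)=2\operatorname{tr}(U^\top HU)-\operatorname{tr}(U^\top\bar HU)\ge2\operatorname{tr}(U^\top HU)-\sum_{i\le k}\lambda_i-k\sigma/4 .$$

(c) Let $M=|A-zI|$, so that $A-zI=M^{1/2}OM^{1/2}$ with $O$ unitary. We have $|A-(\operatorname{Re}z)I|+\sigma I\preceq\sqrt2M$. Therefore

$$H-A=M^{1/2}EM^{1/2},\qquad H'-A=M^{1/2}E'M^{1/2},\qquad \|E\|,\|E'\|\le\sqrt2/8 .$$

It follows that

$$T=M^{-1/2}\big[(O+E')^{-1}(E'-E)\big]M^{1/2}.$$

The bracket has norm at most $(\sqrt2/4)/(1-\sqrt2/8)<1/2$. The eigenvalues of $M$ are at least $\sigma$ and differ by at most $\|A\|$. So its condition number is at most $1+\|A\|/\sigma$. □

### A.3 The Proof of Theorem 1

We first give two lemmas about the quantity

$$\chi_\tau(u)=\|(A+\tau I)^{1/2}u\|\,\|(A+\tau I)^{-1/2}u\|,\qquad\tau>0.$$

**Lemma 4.** *The quantity $\chi_\tau(u)$ is nonincreasing in $\tau$. For $\sigma\ge\tau$ and every real $\lambda$,*

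$$\tau\chi_\tau(u)\le\sqrt{\tau/\sigma}\;u^\top(|A-\lambda I|+\sigma I)u .$$

*Proof.* In an eigenbasis of $A$,

$$\chi_\tau(u)^2=\|u\|^4+\frac12\sum_{a,b}u_a^2u_b^2\frac{(\lambda_a-\lambda_b)^2}{(\lambda_a+\tau)(\lambda_b+\tau)},$$

which proves monotonicity. Also, $\frac\tau\sigma(A+\sigma I)\preceq A+\tau I\preceq A+\sigma I$ gives $\chi_\tau\le\sqrt{\sigma/\tau}\,\chi_\sigma$.

Let $\lambda\ge0$, $B=A+\sigma I$ and $c=\lambda+\sigma$. The AM–GM inequality gives $\chi_\sigma(u)\le\frac12u^\top(B/c+cB^{-1})u$. For scalars $b,c\ge\sigma$,

$$\frac12\Big(\frac bc+\frac cb\Big)=1+\frac{(b-c)^2}{2bc}\le1+\frac{|b-c|}\sigma .$$

Thus $\sigma\chi_\sigma(u)\le u^\top(|A-\lambda I|+\sigma I)u$, and the claim follows. The case $\lambda<0$ follows from the case $\lambda=0$. □

**Lemma 5.** *Let $P\preceq P'$ be orthogonal projectors with $\|A^{1/2}(I-P)\|^2\le4\tau$. If $\pm\Delta\preceq\gamma(A+\tau I)$, then*

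$$|u^\top(P'\Delta P'-P\Delta P)u|\le33\gamma\tau\chi_\tau(u).$$

*Proof.* Let $B=A+\tau I$ and $D=P'-P$. Each projector $\Pi\in\{D,I-P,I-P'\}$ has range inside that of $I-P$, so $\|B^{1/2}\Pi\|^2\le5\tau$. Hence

$$\|B^{1/2}Du\|\le\|B^{1/2}DB^{1/2}\|\,\|B^{-1/2}u\|\le5\tau\|B^{-1/2}u\|,$$

$$\|B^{1/2}(P'+P)u\|\le2\|B^{1/2}u\|+2\sqrt{5\tau}\,\|u\|\le2(1+\sqrt5)\|B^{1/2}u\|.$$

The quadratic form in question equals $(Du)^\top\Delta(P'+P)u$. Its absolute value is at most $\gamma$ times the product of the two displayed norms, and $10(1+\sqrt5)<33$. □

*Proof of Thm 1.* The cost follows from $m_0=\tilde O(k)$, $m_J=\tilde O(m)$ and $s_{\ell j}m_j=\tilde O(m^2)$.

Let $S_j=[\psi_1,\dots,\psi_{m_j}]$. By Eqn (1), Fact 2 and a union bound over at most $(J+1)^2$ events, all of the following hold with probability $0.99$:

$$\pm\big(S_jS_j^\top/m_j-A\big)\preceq\tfrac12(A+\tau_jI),\qquad \pm(A_{\ell j}-A)\preceq\frac{\tau_\ell}{\ell\tau_j}(A+\tau_jI).\tag{3}$$

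We bound the landmark residual by the usual ridge argument (Musco & Musco, 2017). The leading $d\times d$ block of $I-P_j$ is

$$I-S_j(S_j^\top S_j+NI)^{-1}S_j^\top=N(S_jS_j^\top+NI)^{-1}.$$

Since $N\le m_j\tau_j$, this block is at most $\tau_j(S_jS_j^\top/m_j+\tau_jI)^{-1}\preceq2\tau_j(A+\tau_jI)^{-1}$. Consequently,

$$\|A^{1/2}(I-P_j)\|^2\le2\tau_j.\tag{4}$$

With $\Delta_j=A_{\ell j}-A$, telescoping gives

$$H_\ell-A=\sum_{j=1}^\ell(P_j\Delta_jP_j-P_{j-1}\Delta_jP_{j-1})-(A-P_\ell AP_\ell).$$

Apply Lem 5 to the $j$-th summand with $\tau=\tau_j$ and $\gamma=\tau_\ell/(\ell\tau_j)$. This is allowed because $2\tau_{j-1}=4\tau_j$. Apply it to the last term with $P'=I$, $\Delta=A$, $\gamma=1$ and $\tau=\tau_\ell$. Both parts of Lem 4 then give

$$|u^\top(H_\ell-A)u|\le66\,\tau_\ell\chi_{\tau_\ell}(u)\le66\cdot2^{-19/2}\,u^\top(|A-\lambda I|+\sigma_\ell I)u .$$

Since $66\cdot2^{-19/2}<1/8$, the proof is complete. □

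## B Analysis in Section 4

We assume Eqn (3) throughout. The numbers $m_J$, $2^J$, $\|A\|$, $\|A_{\ell j}\|$, $\|H_\ell\|$ and $\|W_J\|$ are then all at most $\Theta^{O(1)}$.

### B.1 The Proof of Lemma 3

*Proof.* Given the inner products $W_j^\top v$, we have $P_jv=W_jc$, where $G_jc=W_j^\top v$. The $G_j$-norm error in $c$ equals the Euclidean error in $P_jv$. For $j=0$, we solve this system directly.

For $j\ge1$, eliminate the first $m_0$ unknowns exactly. The remaining system has matrix

$$G'=G_{22}-G_{21}G_0^{-1}G_{12},$$

where the blocks are those of $G_j$. This is the Gram matrix of the vectors $(I-P_0)w_a$ with $m_0<a\le m_j$. Since $G_j\succeq NI$, also $G'\succeq NI$.

By Eqn (1), $\psi_a\psi_a^\top\preceq N(A+I)$. Together with Eqn (4), this gives

$$G'_{aa}=N+\|(I-P_0)\psi_a\|^2\le4N.$$

Thus $\operatorname{tr}G'/\lambda_{\min}(G')\le4m_j$. By Fact 3 and Markov's inequality, $O(m_j\log(2/\zeta))$ steps from zero give relative $G'$-norm error $\zeta$ with probability $1-\zeta$.

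After back substitution, the $G_j$-norm error equals the $G'$-norm error. The exact reduced solution has $G'$-norm at most $\|v\|$. So $P_j$ has been applied to accuracy $\zeta$.

We precompute $X=G_0^{-1}G_{12}$ and the diagonal of $G'$ in time $O(m_Jm_0^2)$. During the iteration, we maintain the product of $X$ with the current iterate. Each step then costs $O(m_j)$, and $G'$ is never formed.

By Eqn (2), applying $H_j$ takes $O(j+1)$ projections and products with stored blocks. Choosing $\zeta=\xi\Theta^{-O(1)}$ finishes the proof. Real and imaginary parts are treated separately. □

### B.2 The Proof of Theorem 2

*Proof.* **Exact iterations.** Step 5 is correct because $H_{\ell'}=P_{\ell'}H_{\ell'}P_{\ell'}$. Its recursive call is admissible because $\operatorname{Im}z'\ge\sigma_{\ell'}$.

The fixed point of step 4 is $Fv$. Both $H_\ell$ and $H_{\ell'}$ approximate $A$ at resolution $\sigma_{\ell'}$. By Lem 2(c), the iteration matrix of this step satisfies $\|T^t\|\le\Theta^{O(1)}2^{-t}$.

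The fixed point of step 3 is $(H_\ell-zI)^{-1}b$. Since $H_\ell$ is symmetric, its iteration matrix has norm at most

$$|z-z'|/\operatorname{Im}z'\le1-\sigma_\ell/\sigma_{\ell'}\le1-1/R.$$

**Inexact iterations.** Suppose that $\|T^t\|\le a\rho^t$ with $\rho<1$, and put $\beta=a/(1-\rho)$. Consider

$$x_{t+1}=x_0+Tx_t+e_t,\qquad\|e_t\|\le\zeta\|x_t\|,\qquad\beta\zeta\le1/2 .$$

Then $x_t=\sum_{i\le t}T^ix_0+\sum_{i<t}T^{t-1-i}e_i$. Induction gives $\|x_t\|\le2\beta\|x_0\|$, and hence

$$\|x_t-(I-T)^{-1}x_0\|\le(\beta\rho^t+2\beta^2\zeta)\|x_0\|.$$

An error in $x_0$ is amplified by at most $\beta$. Provided that $R\le\Theta$, both loops have $\beta\le\Theta^{O(1)}$. So a call reaches accuracy $\xi'$ if its products and recursive calls have accuracy $\xi'\Theta^{-C}$ and its loops are long enough. Here $C$ is an absolute constant.

The recursion has depth at most $J=O(\log\Theta)$. Hence no accuracy finer than $e^{-\Lambda}$ is needed, where $\Lambda=C_1\log^2\Theta$. We run every use of Lem 3 at that accuracy. It suffices to take $O(R\Lambda)$ iterations in step 3 and $O(\Lambda)$ iterations in step 4.

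**Cost.** A call makes at most $C_2R\Lambda^2$ recursive calls. Let $R$ be the least power of two with $R\ge2C_2\Lambda^2$. Then $R\le\Theta$ if $C_0$ is large, and each call has at most $R^2/2$ children.

At depth $i$ with $ih<J$, there are at most $(R^2/2)^i$ calls. By Lem 3, the work of each, apart from its children, is

$$\tilde O(k^24^{J-ih})=\tilde O(m^2R^{-2i}).$$

Calls at level $0$ cost $\tilde O(k^2)$ and can be charged to their parents. Summing over $i$ gives $\tilde O(m^2)$. Lem 3 is used $\Theta^{O(1)}$ times, so the failure probability is at most $\Theta^{O(1)}e^{-\Lambda}\le\xi$. □

### B.3 The Proof of Theorem 3

*Proof.* Regard $H$ as an operator on $\mathcal W_J$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. On the whole space it has only additional zero eigenvalues. By Lem 2(a), all its eigenvalues are at least $-\sigma/8$. Thus $\mu_i\le\lambda_i(H)\le\mu_i+\sigma/8$, and

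$$|\mu_i-\lambda_i|\le\sigma/4\qquad(i\le k).\tag{5}$$

**The filter.** Every term of $g(x)$ has the sign of $x$ and absolute value at most $\min(|x|/y,\,y/|x|)$. Hence $|g|\le4$. If $\sigma\le x\le2\operatorname{tr}K+20\sigma$, then some $y$ lies in $[x/2,x]$, so $g(x)\ge2/5$.

Therefore $0\le f\le1$ for $x\le0$, and $f\ge\Gamma:=1.1^q$ on that positive range. Each of the $q$ factors of $f(H-\lambda I)$ has norm at most $2$. By Thm 2, the filter can be applied to any accuracy $\Theta^{-O(1)}$ in time $\tilde O(m^2)$.

**The random start.** Let $V=[v_1,\dots,v_k]$ hold the top orthonormal eigenvectors of $H$ in $\mathcal W_J$. The columns of $V^\top\Omega$ are independent Gaussian vectors with covariance $V^\top W_JW_J^\top V\succeq NI$.

In a square standard Gaussian matrix, the distance from a column to the span of the others is the absolute value of a standard normal variable. A union bound over the columns therefore bounds the inverse. With probability $0.99$, both $\|(V^\top\Omega)^{-1}\|$ and $\|\Omega\|$ are at most $\Theta^{O(1)}$.

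Put $Z=\Omega(V^\top\Omega)^{-1}$, so that $V^\top Z=I$. We compute $Y_\lambda$ accurately enough that

$$Y_\lambda(V^\top\Omega)^{-1}=f(H-\lambda I)Z+E_\lambda,\qquad\|E_\lambda\|\le1 .$$

Let $\zeta=(\|Z\|+1)/(\Gamma-1)$. Choose $q=O(\log\Theta)$ so that $\zeta\le1/2$ and $4\zeta(\|H\|+|\lambda|)\le\sigma$ for all thresholds used. We make two claims about the vectors $u=(f(H-\lambda I)Z+E_\lambda)c$, which fill $\operatorname{col}(Y_\lambda)$.

(i) *If $\mu_k\ge\lambda+\sigma$, then $\operatorname{col}(Y_\lambda)$ has dimension $k$ and all its Ritz values are at least $\lambda-\sigma$.*

Indeed, $\|u\|\ge\|V^\top u\|\ge(\Gamma-1)\|c\|$. The component of $u$ on eigenvalues at most $\lambda$ has norm at most $(\|Z\|+1)\|c\|\le\zeta\|u\|$. Hence $u^\top(H-\lambda I)u\ge-\zeta^2\|H-\lambda I\|\,\|u\|^2\ge-\sigma\|u\|^2$.

(ii) *If $\mu_k\le\lambda$ and $\mu_i\ge\lambda+\sigma$, then the $i$-th Ritz value on $\operatorname{col}(Y_\lambda)$ is at least $\mu_i-\sigma$.*

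Indeed, take $c\neq0$ supported on the first $i$ coordinates. Then $u_0=f(H-\lambda I)Vc$ lies in $\operatorname{span}(v_1,\dots,v_i)$ and has norm at least $\Gamma\|c\|$. The filter has norm at most $1$ on the complement of $V$, so $\|u-u_0\|\le\zeta\|u_0\|$. These vectors $u$ thus span an $i$-dimensional space. Their Rayleigh quotients are at least $\mu_i-4\zeta\|H\|\ge\mu_i-\sigma$.

**The bisection.** By (i), $\lambda$ is accepted whenever $\mu_k\ge\lambda+\sigma$. Conversely, if $\lambda$ is accepted, then all true Ritz values on $\operatorname{col}(Y_\lambda)$ are at least $\lambda-3\sigma$. Hence the lowest grid point is accepted and the highest is rejected, so step 3 succeeds. Since it finds $\lambda+\sigma$ rejected, we have $\mu_k<\lambda+2\sigma$.

Let $\theta_i$ be the Ritz values on the space of step 4, so that $\theta_i\le\mu_i$. Fix $i\le k$.

- If $\mu_i\ge\lambda+3\sigma$, then (ii) at the threshold $\lambda+2\sigma$ gives $\theta_i\ge\mu_i-\sigma$.
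- Otherwise, $\theta_i\ge\theta_k\ge\lambda-3\sigma>\mu_i-6\sigma$.

With Eqn (5) and the error of step 4, we get

$$|\tilde\lambda_i-\lambda_i|\le8\sigma\le\eta,\qquad u_i^\top Hu_i\ge\lambda_i-9\sigma .$$

By Lem 2(b), $U=[u_1,\dots,u_k]$ has $\epsilon_1(U)\le19k\sigma\le k\eta$.

**Removing the padding.** Let $U'$ be the first $d$ rows of $U$. Since $\|U'\|\le1$, we have $U'U'^\top\preceq\tilde U_k\tilde U_k^\top$. As $A$ vanishes on the padding coordinates, $\epsilon_1(\tilde U_k)\le\epsilon_1(U)$.

**Cost.** No evaluations are made after Alg 1. There are $O(\log\Theta)$ thresholds, each needing $k$ filter applications. Each orthonormalization costs $O(km_J^2)$ with the stored Gram matrix. The total time is $\tilde O(nk^2+km^2)$.

The possible failures are those of Fact 1, Lem 1, Eqn (3), the random start and the iterative solves. Each has probability at most $0.01$. □

### B.4 The Proofs of Corollaries 1 and 2

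*Proof of Cor 1.* Use Thm 3 with $\eta=\epsilon\hat t/(3k)$. Then $k\eta\le\epsilon t_k$ and $m\le4k/\epsilon$. Forming $\Phi^\top\tilde U_k$ costs $O(nm_Jk)$.

Let $\nu_i$ be the eigenvalues of $K-\tilde K_k\succeq0$. Since $\tilde K_k$ has rank at most $k$, we have $\nu_i\ge\lambda_{i+k}$, where $\lambda_i=0$ for $i>n$. These nonnegative differences sum to $\epsilon_1(\tilde U_k)$. The triangle inequality in $\ell_2$ gives the Frobenius bound. □

*Proof of Cor 2.* Use Thm 3 with $\eta=\sqrt{n/k}$, so that $m\le k+\sqrt{nk}\le2\sqrt{nk}$. The operator $\Delta=A/n-\mathcal C$ satisfies $\mathbb E\|\Delta\|_F^2\le1/n$. Hence $\|\Delta\|_F\le10/\sqrt n$ with probability $0.99$.

Weyl's inequality gives the claim for the estimates $\tilde\lambda_i/n$. Two projectors of rank at most $k$ differ by at most $\sqrt{2k}$ in Frobenius norm. So the excess risk is at most $k\eta/n+\sqrt{2k}\,\|\Delta\|_F\le16\sqrt{k/n}$. □

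### B.5 The Proof of Theorem 4

*Proof.* Build the hierarchy with $\eta=\max(\hat t/n,\delta)$. Then $m\le2n$ and $\eta/\delta\le1+3\bar\lambda/\delta$. The preprocessing costs $\tilde O(nk^2+n^2)$.

**Shifts with $\operatorname{Im}z'\ge\eta$.** We apply $(A-z'I)^{-1}$ by steps 4 and 5 of Alg 2, with $A$ as the fine operator and $H_J$ as the coarse one. Lem 2(c) applies because $A\approx_\eta A$ and $H_J\approx_\eta A$.

Vectors are stored in the form $\Phi a+W_Jc$. Products with $A$ and inner products with the landmarks then cost $\tilde O(n^2)$. By Thm 2 and the error estimate of Section B.2, the whole solve costs $\tilde O(n^2)$. The identity

$$(K-z'I)^{-1}=\big(\Phi^\top(A-z'I)^{-1}\Phi-I\big)/z'$$

gives the resolvent of $K$ at the same cost. Its adjoint is obtained by conjugation.

**Chebyshev iteration.** Let $M$ be Hermitian with spectrum in $[a,1]$, where $a\le1/2$. There is a polynomial of degree $r=O(a^{-1/2}\log(1/(a\xi)))$ within $\xi/2$ of $1/x$ on this interval. Its Chebyshev coefficients are $O(1/a)$.

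An error in one step of the three-term recurrence is later multiplied by a Chebyshev polynomial of the second kind, of norm at most $r+1$. So $r$ products with $M$, each to accuracy $(a\xi)^{O(1)}$, apply $M^{-1}$ to accuracy $\xi$.

**General shifts.** By conjugation, assume that $\operatorname{Im}z\ge0$. Let $F=(K-(z+i\eta)I)^{-1}$ and $B=(K-zI)F=I+i\eta F$. The singular values of $B$ are

$$\frac{|\lambda_i-z|}{|\lambda_i-z-i\eta|}\in\Big[\frac{\delta}{\delta+\eta},\,1\Big].$$

We have $(K-zI)^{-1}=(B^*B)^{-1}B^*F$. Chebyshev iteration on $B^*B$ uses $\tilde O(\eta/\delta)$ products with $F$ and $F^*$. This proves the first bound.

**Shifts above the spectrum.** Let $F=((z+\eta)I-K)^{-1}$. Its shift is at distance at least $\eta$ from the spectrum, so the previous step applies it in time $\tilde O(n^2)$. The matrix $B=I-\eta F$ is symmetric, with spectrum in $[\delta/(\delta+\eta),1]$. Since $(zI-K)^{-1}=B^{-1}F$, Chebyshev iteration on $B$ uses $\tilde O(\sqrt{\eta/\delta})$ products. □

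## C Analysis in Section 5

### C.1 The Proof of Theorem 5

*Proof.* Let $h=\lceil k/2\rceil$, $g=k-h$ and $r=\lfloor\min(n/2,\,k/(10\epsilon))\rfloor$. For small $c$, we have $r\ge\min(n,k/\epsilon)/20\ge k/(20c)$. Suppose that the claimed bound fails. Then $Q\le401c\max(nk,r^2)$.

**The instance.** Choose a uniformly random set $F$ of $r$ indices, and $h$ disjoint uniformly random pairs inside it.

- On $F$, let $K$ have unit diagonal, value $1/2$ on the chosen pairs, and zeros elsewhere.
- Give each index outside $F$ an independent uniform color from $\{1,\dots,g\}$. For two such indices, let $K_{ij}=1$ if their colors agree. If $g=0$, these rows are zero.

All remaining entries are zero. This matrix is positive semidefinite, and $t_k\le r$. Each chosen pair $\pi=\{i,j\}$ gives an eigenvector $v_\pi=(e_i+e_j)/\sqrt2$ with eigenvalue $3/2$.

**The error.** We may take $\Phi=K^{1/2}$. Let $P$ project on $\operatorname{col}(\Phi Z)$. At most $k$ eigenvalues exceed $1$, and at least $k$ are at least $1$. Hence

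$$\sum_{i\le k}\lambda_i=k+\operatorname{tr}(K-I)_+,\qquad \operatorname{tr}(PK)\le k+\operatorname{tr}\big(P(K-I)_+\big).$$

It follows that

$$\epsilon_1\ge\frac12\sum_\pi(1-v_\pi^\top Pv_\pi).\tag{6}$$

Let $P_F$ project on the column space of the rows of $Z$ indexed by $F$. For every $y$, we have $y^\top Ky\ge\|y_F\|^2/2$ and $(v_\pi^\top\Phi y)^2=\frac32(v_\pi^\top y)^2$. Maximizing the ratio over $y\in\operatorname{col}(Z)$ gives

$$v_\pi^\top Pv_\pi\le3\,v_\pi^\top P_Fv_\pi\le3\big((P_F)_{ii}+(P_F)_{jj}\big).$$

**Erasing one pair.** Fix one of the chosen pairs $\pi=\{i,j\}$, with its endpoints in random order. Let $K'$ be $K$ with the two entries of $\pi$ set to zero. Given $K'$ and the algorithm's coins, $\pi$ is a uniform pair among the $r'=r-2h+2\ge r/2$ unmatched indices of $F$.

Let $p$ be the probability that the run on $K'$ reads $\pi$. Outside this event, the runs on $K$ and $K'$ agree. Since $\operatorname{tr}P_F\le k$,

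$$\mathbb E[v_\pi^\top Pv_\pi]\le p+6k/r',\qquad p\le Q\Big/\binom{r'}2.\tag{7}$$

**A second bound on $p$.** Let $b=\lfloor g/200\rfloor$, so that $b+1\ge k/400$. Call $i$ *busy* in a run if more than $b$ queries involve it. Given $i$, the index $j$ is uniform among $r'-1$ indices. Hence

$$p\le\Pr[i\text{ is busy on }K']+b/(r'-1).$$

Form $K''$ from $K'$ by moving $i$ out of $F$ and giving it a uniform color, or a zero row if $g=0$. The first $b$ queries involving $i$ on $K'$ meet at most $b$ colors. With probability at least $199/200$, none of these is the new color of $i$, and their answers on $K''$ are the same. This statement is vacuous when $b=0$. On this event, if $i$ is busy on $K'$, then it is busy on $K''$.

Given $K''$ and the coins, $i$ is uniform among $n-r+1\ge n/2$ indices. At most $2Q/(b+1)$ indices are busy in any run. Therefore

$$p\le\frac1{200}+\frac{1600\,Q}{nk}+\frac{k}{r'-1}.\tag{8}$$

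**Conclusion.** Bound $p$ by Eqn (7) if $r^2\ge nk$, and by Eqn (8) otherwise. For small enough $c$, either case gives $\mathbb E[v_\pi^\top Pv_\pi]\le1/12$.

By Markov's inequality, $\sum_\pi v_\pi^\top Pv_\pi<h/2$ with probability at least $5/6$. Eqn (6) then gives $\epsilon_1>k/8>\epsilon r\ge\epsilon t_k$. This contradicts the success probability $2/3$. □
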